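# Smooth Needle Variations and the Dimension of Their Switching Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controlled differential and Volterra equations on a compact interval that are $C^k$ in the state, with bounded measurable controls. We construct multiple needle variations whose whole trajectory is a $C^k$ function of the needle widths. For differential equations such a variation must switch on a set of Hausdorff dimension at least $1-1/k$, at every interior width where its derivative is nonzero. This bound is attained if the equation is $C^\infty$ in the state. For Volterra equations with continuous kernel, dimension $0$ suffices for $k=1$, whereas $k=2$ can force dimension $1$.

## Introduction

Needle variations go back to Weierstrass. In the form given by McShane [11] they became the basis of the maximum principle of Pontryagin et al. [12]. The control is changed substantially on a small set, and one differentiates with respect to the measure of that set. If only the end point is constrained, it is enough to differentiate the terminal state. State constraints and integral equations involve the whole trajectory, and here smoothness is lost.

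The simplest example shows why. Let $\dot x=u$ and $x(0)=0$. Divide $[0,1]$ into $N$ equal intervals, and replace $u=0$ by $u=1$ on the initial fraction $\alpha$ of each. On the first interval
$$x_\alpha(t)=\min\{t,\alpha/N\},$$
which has a corner at $\alpha=Nt$. Increasing $N$ makes the corners smaller but does not remove them.

The multiple needle variations of Ioffe & Tikhomirov [10] generalize this construction. Tauchnitz [15, Appendix E] extends them to multiprocesses, the infinite horizon and Volterra equations. He points out in [15, Section E.3] that the resulting operator is not continuously differentiable. He proves instead a linearization estimate with a prescribed error $\delta>0$, on which the needle sets depend.

We determine how much smoothness a better choice of these sets can give, and what it costs.

1. If the dynamics are $C^k$ in the state, the trajectory can be made $C^k$ in the widths and $C^k$-close to the convexified trajectory. At the same time the operator becomes continuously differentiable. One can in addition obtain either exact derivatives at width zero or, for analytic data, analytic dependence (Theorem 1.2).
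2. For differential equations, a $C^k$ needle variation with nonzero derivative at an interior width switches on a set of Hausdorff dimension at least $1-1/k$ (Theorem 2.1).
3. This bound is attained for every differential equation that is $C^\infty$ in the state, with arbitrary bounded measurable controls (Theorem 2.3).
4. For Volterra equations, dimension $0$ still suffices for $k=1$. But there is a linear equation with continuous kernel for which $k=2$ forces dimension $1$ (Theorem 3.1).

These are results on the variations themselves. We do not claim a new maximum principle.

Among earlier work, Dmitruk & Osmolovskii [4] show that packets of needles give a $C^1$ terminal state if the reference control is piecewise continuous. Their Remark 4 explains why this fails for measurable controls. The $v$-change of time of Dubovitskii and Milyutin restores smoothness by altering the time axis; see [3, 4]. Sussmann [14] handles state constraints by chattering needles and generalized differentials. Fryszkowski & Rzeżuchowski [5] approximate convexified trajectories continuously in a parameter. If the control values can be joined by smooth paths and the data are smooth in the control, one can oscillate along such paths, as in convex integration [8]. We keep the time axis, use only the given controls, and allow finite control sets.

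For $\dot x=u$ and needle sets $\{\theta<\alpha\}$, the derivative $\partial_\alpha x_\alpha$ is the local time of the function $\theta$. Functions with smooth or analytic local times are known from Berman [1], Geman & Horowitz [7], Harang & Perkowski [9] and Galeati & Gubinelli [6]. Two ideas in our lower bound come from that theory: interpolation between regularity in time and in space [9, Remark 2.2 and Corollary 2.9], and the passage from regularity in time to the dimension of level sets [2]. For fractional Brownian motion, the classical condition for a $C^{k-1}$ local time is $H<1/(2k-1)$ on the Hurst index [7]. The level sets then have dimension $1-H>1-1/(2k-1)$. Our construction reaches $1-1/k$, and it does so for nonlinear dynamics.

Section 1 treats existence, Section 2 the switching sets, and Section 3 the Volterra example. The technical tools are collected in the appendix.

## Important notation

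Throughout, $I=[0,1]$. We write $|E|$ for Lebesgue measure, $\chi_E$ for the characteristic function, $\mathcal H^\sigma$ for Hausdorff measure and $\dim$ for Hausdorff dimension. The space $C(I,\mathbb R^n)$ and the space $B(I)$ of bounded measurable functions carry the supremum norm.

For a map $q\mapsto x_q$ from a box $\Pi$ into $C(I,\mathbb R^n)$, differentiability refers to this norm and is one-sided on the boundary. We put
$$\|x\|_k=\max_{|\beta|\le k}\ \sup_{q\in\Pi}\|\partial_q^\beta x_q\|_\infty .$$
Constants $C$ may change from line to line.

## 1 Smooth needle variations

### 1.1 The problem statement

We consider the dynamics
$$x(t)=\xi+\int_0^t\varphi\big(t,s,x(s),u(s)\big)\,ds,\qquad t\in I,\quad x(t)\in\mathbb R^n,\quad u(s)\in U.$$
In the *standard case* $\varphi$ does not depend on the outer time $t$, and this is a differential equation. An integral cost can be appended as a further state.

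Fix bounded measurable controls $u_*,u_1,\dots,u_d$ and put
$$g_0(t,s,x)=\varphi\big(t,s,x,u_*(s)\big),\qquad g_i(t,s,x)=\varphi\big(t,s,x,u_i(s)\big)-g_0(t,s,x).$$
We use the following assumptions, where $1\le k\le\infty$.

- **(H$_k$)** For every finite $m$ with $0\le m\le k$, the derivatives $D_x^mg_i$ exist and are measurable in $s$. For $x$ in a compact set they are bounded, and continuous in $(t,x)$ uniformly in $s$.
- **(H$_\omega$)** The $g_i$ extend holomorphically in $x$ to a complex neighbourhood of $\mathbb R^n$, where they satisfy these conditions for $m=0$.

Assumption (H$_k$) holds whenever $\varphi$ and its $x$-derivatives up to order $k$ are continuous. By Cauchy's estimates, (H$_\omega$) implies (H$_\infty$).

**Definition 1.1.** A *support family* consists of measurable sets $M_i(a)\subseteq I$, for $i=1,\dots,d$ and $0\le a\le1/d$, such that
$$|M_i(a)|=a,\qquad M_i(a')\subseteq M_i(a)\ \ (a'\le a),\qquad M_i(a)\cap M_j(a')=\emptyset\ \ (i\ne j).$$
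For $\alpha\in Q=[0,1/d]^d$, the *multiple needle variation* $u_\alpha$ equals $u_i$ on $M_i(\alpha_i)$ and $u_*$ elsewhere. The *switching set* $\Sigma_i(a)$ is the closed set of points of $I$ near which $\chi_{M_i(a)}$ is not almost everywhere constant.

These are the properties of the families in [15, Lemma E.3], apart from the approximation estimate. We define
$$\Phi(x,\alpha)(t)=\int_0^t\Big[g_0\big(t,s,x(s)\big)+\sum_{i=1}^d\chi_{M_i(\alpha_i)}(s)\,g_i\big(t,s,x(s)\big)\Big]ds. \tag{1.1}$$
For $q=(\xi,\alpha)$, the trajectory $x_q$ of $u_\alpha$ solves $x=\xi+\Phi(x,\alpha)$. Replacing $\chi_{M_i(\alpha_i)}$ by the number $\alpha_i$ gives the *convexified trajectory* $\bar x_q$.

We fix a box $\Pi=\Xi\times[0,\Delta]^d$, with a compact cube $\Xi\subset\mathbb R^n$ and $0<\Delta\le1/d$, such that $\bar x_q$ exists on $I$ for all $q\in\Pi$. Every small box at the initial value of a reference trajectory has this property. Under (H$_k$), the implicit function theorem shows that $\bar x$ is of class $C^k$.

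### 1.2 The existence theorem

**Theorem 1.2.** *Assume* (H$_k$) *with $1\le k\le\infty$. Let $k_0\le k$ be a positive integer and let $\delta>0$. Then there is a support family such that*

- (a) *$x_q$ exists on $I$ for all $q\in\Pi$, the map $q\mapsto x_q$ is of class $C^k$, and $\|x-\bar x\|_{k_0}\le\delta$;*
- (b) *$\Phi$ is continuously Fréchet differentiable on $C(I,\mathbb R^n)\times Q$.*

*In addition, any single one of the following properties can be achieved.*

- (c1) *All switching sets have Lebesgue measure zero.*
- (c2) *At $\alpha=0$ the derivatives of $x$ and $\bar x$ up to order $k$ coincide, and $\Phi_{\alpha_i}(x,0)(t)=\int_0^tg_i(t,s,x(s))\,ds$.*
- (c3) *If* (H$_\omega$) *holds, then $q\mapsto x_q$ is real analytic.*

By (b) and (c2), the linearization estimate of [15, Lemma E.4] holds with one support family for every $\delta$. Only the neighbourhood depends on $\delta$. Part (b) cannot be improved, even for bilinear dynamics.

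**Example 1.3.** Let $\varphi=ux$, $u_*=0$ and $u_1=1$, so that $\Phi(x,a)(t)=\int_0^t\chi_{M(a)}x\,ds$. For every support family the linear functional
$$x\mapsto\big[\Phi(x,a+\tau)-2\Phi(x,a)+\Phi(x,a-\tau)\big](1)$$
has norm $2\tau$. If $\Phi'$ were uniformly continuous on a nonempty open set, this second difference would be $o(\tau)$ uniformly on a ball, which is impossible. Hence $\Phi$ is nowhere of class $C^{1,\varepsilon}$, and in particular nowhere of class $C^2$. □

### 1.3 The proof of the existence theorem

We use the step densities, splittings and refinements of Appendix A. The idea is to pass from the convexified variation to a needle variation through smooth relaxed variations that become more and more concentrated.

Assume $\delta<1$. Multiply the $g_i$ by a smooth compactly supported function of $x$ that equals $1$ within distance $1$ of all values of $\bar x$. It suffices to prove the assertions on $x_q$ for these truncated data. The operator $\Phi$ always refers to the original data.

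**Three splittings.** Let $\rho$ be a step density and $L\ge2$ an integer. Fix a smooth $\psi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. The label $l$ runs through $0,\dots,L$, and terms with $c_{J,l}=0$ are omitted.

- **(S1)** Put $\psi_l(z)=\psi(Lz-l)$ and
$$c_{J,l}=\int_0^1\psi_l\rho_J\,dz,\qquad \rho_{J,l}=\psi_l\rho_J/c_{J,l}.$$
- **(S2)** Suppose that all $\rho_J$ equal $1$ on a neighbourhood of the points $z_i=(i-1)/d$. Choose a smooth $\kappa$ supported there, with $0\le\kappa\le1$, with $\kappa=1$ near each $z_i$, and with $\mu=\int_0^1\kappa\,dz\le1/L$. Put
$$c_{J,l}=\frac1{1-\mu}\int_0^1\psi_l(\rho_J-\kappa)\,dz,\qquad \rho_{J,l}=\kappa+\psi_l(\rho_J-\kappa)/c_{J,l}.$$
These densities again equal $1$ near each $z_i$.
- **(S3)** Proceed as in (S1), but with $\psi_l(z)=\binom Ll z^l(1-z)^{L-l}$. Polynomial densities remain polynomial.

The variance of $\rho_{J,l}$ is at most its second moment about $l/L$. Hence every associated refinement $\rho'$ has mean variance at most $L^{-2}$, $\mu+L^{-2}$ and $1/(4L)$, respectively. In all cases $V(\rho')\le2/L$.

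**The recursion.** To obtain (c1), (c2) or (c3) we use (S1), (S2) or (S3) at every step. Start with $\rho^0\equiv1$. Let $x^\nu$ and $\Phi^\nu$ be the trajectory and the operator (1.1) formed with the weights of $\rho^\nu$ in place of the characteristic functions. Then $x^0=\bar x$ and
$$\Phi^\nu_{\alpha_i}(x,\alpha)(t)=\int_0^t\rho^\nu(s,z_i+\alpha_i)\,g_i\big(t,s,x(s)\big)\,ds. \tag{1.2}$$
Put $k_\nu=k$ if $k$ is finite, in which case we may assume $k_0=k$. Otherwise put $k_\nu=k_0+\nu$. Fix a dense sequence $(y_j)$ in $C(I,\mathbb R^n)$.

Given $\rho^\nu$, choose $L\ge(\nu+2)\max\rho^\nu$ and form the splitting. It satisfies (A.3) at order $k_\nu$, with $\lambda=1$ and some $W$. Enlarge the compact set $\mathcal P_{k_\nu}(\rho^\nu)$ by the components of the untruncated functions $s\mapsto g_i(t,s,y_j(s))$, for $t\in I$ and $j\le\nu$. The result $\mathcal P$ is still compact.

For $h>0$, let $Y$ be spanned by $1$ and a finite $h$-net of $\mathcal P$. By Lemmas A.2 and A.3, for small $h$ the refinement $\rho^{\nu+1}$ satisfies
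$$\|x^{\nu+1}-x^\nu\|_{k_\nu}\le2^{-\nu-1}\delta, \tag{1.3}$$
$$\|\Phi^{\nu+1}_{\alpha_i}(y_j,\alpha)-\Phi^\nu_{\alpha_i}(y_j,\alpha)\|_\infty\le2^{-\nu}\qquad(j\le\nu,\ \alpha\in Q). \tag{1.4}$$
Lemma A.4 gives a support family whose characteristic functions are the $L_1$-limits of the weights.

**Proof of (a).** By Gronwall's inequality, $x_q^\nu\to x_q$ for each $q$. By (1.3), the convergence holds in $\|\cdot\|_m$ for every finite $m\le k$, and $\|x-\bar x\|_{k_0}\le\delta$.

**Proof of (b).** We have $\rho^\nu\ge0$ and $\int_I\rho^\nu(s,z)\,ds=1$. So the maps (1.2) are Lipschitz in $x$ on bounded sets, uniformly in $\nu$ and $\alpha$. By (1.4) and density they converge for every $x$, uniformly in $\alpha$, and the limit is jointly continuous. Since $\Phi^\nu\to\Phi$ pointwise, this limit is $\Phi_{\alpha_i}$.

The derivative $\Phi_x$ exists by (H$_1$). It is jointly continuous in operator norm because $\|\chi_{M_i(a)}-\chi_{M_i(a')}\|_{L_1}=|a-a'|$.

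**Proof of (c1).** Consider an interval of $\rho^{\nu+1}$ with label $l$. All later densities on it are supported in $B_l=[(l-1)/L,(l+1)/L]$. Hence the function $\theta$ of Lemma A.4 lies in $B_l$ almost everywhere on this interval. Thus $\chi_{M_i(a)}$ is almost everywhere constant there, unless $B_l$ contains $z_i$ or $z_i+a$.

At most six labels are exceptional. Let $K_\nu$ be the union of their intervals, and let $S$ be the countable set of end points of all intervals in the construction. Then
$$\Sigma_i(a)\subseteq S\cup K_\nu\qquad\text{for every }\nu. \tag{1.5}$$
Since $c_{J,l}\le2\max\rho^\nu/L$, we have $|K_\nu|\le12/(\nu+2)$.

**Proof of (c2).** For each $\nu$, the weights equal $\alpha_i$ when $\alpha$ is small. Hence $x^\nu=\bar x$ near $\alpha=0$. Also $\rho^\nu(s,z_i)=1$ in (1.2). Both assertions follow in the limit.

**Proof of (c3).** By the holomorphic implicit function theorem, $\bar x$ extends to a compact complex neighbourhood $\Pi'$ of $\Pi$. Truncate the complex data by a smooth function that is compactly supported in their domain and equals $1$ within some distance $r>0$ of the values of this extension. The weights are polynomials in $\alpha$, so every $x^\nu$ is defined on $\Pi'$.

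At each step, add to $\mathcal P$ the real and imaginary parts of the components of $g_i(t,\cdot,x_q^\nu(\cdot))$, for $t\in I$ and $q\in\Pi'$. Once the splitting is fixed, the old and new weights are bounded on $\Pi'$ independently of $h$ and $Y$. The proofs of (A.4) for $\gamma=0$ and of (A.6) need only such a bound and Lipschitz data.

By decreasing $h$ we can therefore also achieve
$$\sup_{q\in\Pi'}\|x_q^{\nu+1}-x_q^\nu\|_\infty\le2^{-\nu-2}r.$$
Then the $x^\nu$ never reach the truncated region, so they are holomorphic in the interior of $\Pi'$. Their uniform limit is holomorphic as well. ∎

## 2 The size of the switching sets

The needle sets constructed above are far from being finite unions of intervals. We now show that this is unavoidable.

### 2.1 A necessary condition for smoothness

**Theorem 2.1.** *Consider the standard case under* (H$_1$), *with any support family. Fix $\xi$, an index $i$ and the widths $\alpha_j$ for $j\ne i$, and write $x_a$ for the trajectory with $\alpha_i=a$. Suppose that $a\mapsto x_a$ is defined and of class $C^k$ near $a_0\in(0,1/d)$, where $1\le k<\infty$. If $\partial_ax_{a_0}\ne0$, then $\Sigma_i(a_0)$ does not have $\sigma$-finite $\mathcal H^{1-1/k}$-measure. In particular it is uncountable, and*
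$$\dim\Sigma_i(a_0)\ge1-\frac1k.$$

**Example 2.2.** Let $\dot x=u$, $\xi=0$, $u_*=0$ and $u_1=1$. Since $x_a(1)=a$, the derivative never vanishes. So the bound applies to every $C^k$ needle variation, at every $a\in(0,1)$.

In this example (c1) is incompatible with (c2), and with (c3) for $\Delta=1$. If $\partial_ax_a(t)=t$ at $a=0$, then for $a>0$ the set $M(a)$ meets every interval in positive measure. Every density point of its complement is then a switching point, so $|\Sigma(a)|\ge1-a$.

If $a\mapsto x_a$ is analytic on $(0,1)$, then for every interval $J$ the function $a\mapsto|M(a)\cap J|$ is analytic, monotone and nonconstant. It is therefore strictly increasing, and $\Sigma(a)=I$ for $0<a<1$. This last argument is Berman's [1]. □

### 2.2 The proof of the necessary condition

Write the equation for $a=a_0$ as $\dot x=F(s,x)$. Put $v=\partial_ax_{a_0}$, $\Sigma=\Sigma_i(a_0)$ and
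$$\ell(t)=v(t)-\int_0^tF_x\big(s,x_{a_0}(s)\big)v(s)\,ds.$$
The function $\ell$ is continuous, and $\ell(0)=0$.

**Step 1: $\ell$ is locally constant outside $\Sigma$.** Let $[t,t']$ be disjoint from $\Sigma$. Then $\chi_{M_i(a_0)}$ is almost everywhere constant on it. If its value is $0$, the same holds for all $a<a_0$. If its value is $1$, the same holds for all $a>a_0$. On one side of $a_0$ we therefore have
$$x_a(t')-x_a(t)=\int_t^{t'}F\big(s,x_a(s)\big)\,ds.$$
One-sided differentiation gives $\ell(t')=\ell(t)$.

**Step 2: $|\ell(t+\tau)-\ell(t)|=o(\tau^{1-1/k})$, uniformly in $t$.** For $k=1$ this is uniform continuity. Let $k\ge2$ and $G(a)=x_a(t+\tau)-x_a(t)$. For $a$ in a compact neighbourhood of $a_0$, the trajectories are uniformly Lipschitz in time, and the functions $\partial_a^kx_a$ form a compact subset of $C(I,\mathbb R^n)$. Hence
$$|G(a)|\le C\tau,\qquad|G^{(k)}(a)|\le\omega(\tau),$$
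where $\omega(\tau)\to0$ and neither bound depends on $t$.

For small $r$, the Taylor polynomial of $G$ of degree $k-1$ at $a_0$ is thus bounded by $C\tau+r^k\omega(\tau)$ on $[a_0-r,a_0+r]$. Equivalence of norms on polynomials gives the Landau–Kolmogorov estimate
$$|G'(a_0)|\le C\big(\tau/r+r^{k-1}\omega(\tau)\big).$$
Taking $r=R\tau^{1/k}$, we obtain
$$|v(t+\tau)-v(t)|\le C\tau^{1-1/k}\big(R^{-1}+R^{k-1}\omega(\tau)\big).$$
Let first $\tau\to0$ and then $R\to\infty$. The integral term in $\ell$ contributes only $O(\tau)$, so the claim follows.

**Conclusion.** By Step 2, each component of $\ell$ maps sets of finite $\mathcal H^{1-1/k}$-measure to Lebesgue null sets. By Step 1, it takes only countably many values outside $\Sigma$. If $\Sigma$ had $\sigma$-finite measure, the range of each component would be an interval of length zero. Then $\ell=0$, and Gronwall's inequality would give $v=0$. ∎

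### 2.3 The bound is attained

**Theorem 2.3.** *Let $1\le k<\infty$ and $\delta>0$. Assume either that $k=1$ and* (H$_1$) *holds, or that we are in the standard case and* (H$_\infty$) *holds. Then there is a support family with properties* (a) *and* (b) *of Theorem 1.2 for $k_0=k$, and with*
$$\dim\Sigma_i(a)\le1-\frac1k\qquad\text{for all }i\text{ and all }a\in[0,1/d].$$

**Proof.** We repeat the recursion of Section 1.3 with (S1), choosing $L$, $h$ and $Y$ more carefully. Fix $\nu$. Constants may depend on $\rho^\nu$ and $\nu$, but not on $L$.

By Leibniz' rule, the splitting satisfies (A.3) with $\lambda=L$ and with $W$ independent of $L$. Lemmas A.2 and A.3 therefore give a number $\eta\in(0,1]$, independent of $L$, such that (1.3) and (1.4) hold whenever
$$h=\eta L^{1-k}\qquad\text{and}\qquad\operatorname{dist}(P,Y)\le h\ \text{ for all }P\in\mathcal P.$$

Let $N=\dim Y$. There are at most $C/h$ cells. By Lemma A.1, the set $K_\nu$ in (1.5) consists of at most $CNh^{-1}\log L$ intervals $J'$, each of length at most $Ch/L$. With $\sigma_\nu=1-1/k+1/(\nu+1)$ we obtain, uniformly in $i$ and $a$,
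$$\sum_{J'}|J'|^{\sigma_\nu}\le CN\,L^{k-1-k\sigma_\nu}\log L=CN\,L^{-k/(\nu+1)}\log L. \tag{2.1}$$

If $k=1$, then $h$ and $Y$ can be chosen independently of $L$.

In the other case there is no outer time, and $\mathcal P$ is a finite union of images of $C^\infty$ maps $\Pi\to B(I)$. Put $p=(\nu+1)(n+d)$. Divide $\Pi$ into at most $Ch^{-(n+d)/p}$ boxes so small that on each of them these maps differ by at most $h$ from their Taylor polynomials of degree $p-1$. Let $Y$ be spanned by $1$ and all the Taylor coefficients. Then
$$N\le Ch^{-1/(\nu+1)}\le CL^{(k-1)/(\nu+1)}.$$

In both cases the right side of (2.1) tends to $0$ as $L\to\infty$. Choose $L\ge(\nu+2)\max\rho^\nu$ so large that it is at most $2^{-\nu}$.

The proofs of (a), (b) and (1.5) are unchanged. If $\sigma>1-1/k$, then $\sigma_\nu<\sigma$ for large $\nu$, and so $\sum|J'|^\sigma\le2^{-\nu}$. Hence $\mathcal H^\sigma(\Sigma_i(a))=0$. ∎

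**Corollary 2.4.** *Consider the standard case under* (H$_\infty$), *and let $0<\delta<\min_{i,\,q\in\Pi}\|\partial_{\alpha_i}\bar x_q\|_\infty$. Let $1\le k\le\infty$ and $0<a<\Delta$. Among the support families for which $x$ is of class $C^k$ and $\|x-\bar x\|_1\le\delta$, the smallest value of $\dim\Sigma_i(a)$ is $1-1/k$, where $1/\infty=0$.*

**Proof.** For such families $\partial_{\alpha_i}x_q\ne0$. Apply Theorems 2.1 and 2.3 for finite $k$, and Theorems 2.1 and 1.2 for $k=\infty$. ∎

For $k\ge2$ we leave open whether (H$_k$) can replace (H$_\infty$) in Theorem 2.3.

## 3 Volterra integral equations

In [15, Chapter 5] the kernel on a fixed interval is only required to be continuous in the outer time. Theorem 2.3 covers this class for $k=1$. For $k\ge2$, Theorem 1.2 still gives switching sets of measure zero, but their dimension cannot in general be reduced below $1$.

### 3.1 A kernel that forces full dimension

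**Theorem 3.1.** *There is a continuous function $K:I\times I\to\mathbb R$ with the following property. Consider*
$$x^{(1)}(t)=\int_0^tu(s)\,ds,\qquad x^{(2)}(t)=\int_0^tK(t,s)u(s)\,ds,$$
*with $d=1$, $u_*=0$, $u_1=1$ and any support family. If $a\mapsto x_a$ is of class $C^2$ near $a_0\in(0,1)$, then $\dim\Sigma(a_0)=1$.*

### 3.2 The proof

For $j\ge2$, consider all nonempty unions $E$ of closed dyadic intervals of length $2^{-j}$ contained in $[0,1-3\cdot2^{-j}]$. Put
$$y_{j,E}(s)=\max\{0,\,1-2^j\operatorname{dist}(s,E)\}.$$
Choose distinct points $t_{j,E}\in(1-2^{1-j},1-2^{-j})$. Set $K(t_{j,E},\cdot)=y_{j,E}/j$ and $K(0,\cdot)=K(1,\cdot)=0$, and interpolate linearly in $t$. The nodes accumulate only at $1$, where $K(t,\cdot)\to0$ uniformly. So $K$ is continuous.

Suppose that $a\mapsto x_a$ is $C^2$ near $a_0$. The probability measures $\tau^{-1}\chi_{M(a_0+\tau)\setminus M(a_0)}\,ds$ have distribution functions that converge uniformly to $\partial_ax^{(1)}_{a_0}$ as $\tau\downarrow0$. They therefore converge weakly to an atomless probability measure $\mu$. By Step 1 of Section 2.2, applied to $x^{(1)}$, this measure is concentrated on $\Sigma(a_0)$.

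Since $y_{j,E}$ vanishes beyond $t_{j,E}$, we have
$$G(a):=\int_{M(a)}y_{j,E}\,ds=j\,x_a^{(2)}(t_{j,E}).$$
Hence $|G''|\le Cj$ on a fixed interval $[a_0,a_0+r_0]$, with $C$ independent of $j$ and $E$. Moreover $0\le G\le3|E|$ and $G'(a_0)=\int y_{j,E}\,d\mu\ge\mu(E)$. Taylor's formula gives
$$\mu(E)\le3|E|/r+Cjr\qquad(0<r\le r_0). \tag{3.1}$$

Assume that $\dim\Sigma(a_0)<\sigma<1$, and choose $b<1$ with $\mu([0,b])\ge1/2$. For every large $j_0$ we can cover $\Sigma(a_0)\cap[0,b]$ by dyadic intervals that meet $[0,b]$, have lengths at most $2^{-j_0}$, and whose lengths to the power $\sigma$ sum to at most $1$.

Let $E_j$ be the union of those of length $2^{-j}$. Then $E_j\subseteq[0,1-3\cdot2^{-j}]$ and $|E_j|\le2^{-j(1-\sigma)}$. Applying (3.1) with $r=2^{-j(1-\sigma)/2}$ gives
$$\frac12\le\sum_{j\ge j_0}\mu(E_j)\le\sum_{j\ge j_0}(3+Cj)\,2^{-j(1-\sigma)/2}.$$
This is false for large $j_0$. ∎

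## Appendix A: Multiple needle variations from step densities

In this appendix $k\ge1$ is finite, and the $g_i$ satisfy (H$_k$) and vanish for large $|x|$. We put $z_i=(i-1)/d$.

### A.1 The construction of refinements

A *step density* $\rho$ consists of a partition of $I$ into finitely many intervals $J$, together with $C^\infty$ probability densities $\rho_J$ on $[0,1]$. We write $\rho(s,z)=\rho_J(z)$ for $s\in J$ and require
$$\int_I\rho(s,z)\,ds=1\qquad\text{for all }z.$$
Its *mean variance* is $V(\rho)=\sum_J|J|\operatorname{Var}(\rho_J)$. Its *weights* are
$$w_0=1,\qquad w_i(s,\alpha)=\int_{z_i}^{z_i+\alpha_i}\rho(s,z)\,dz\in[0,1].$$
Its *trajectory* $x^\rho_q$ is the solution of
$$x(t)=\xi+\sum_{i=0}^d\int_0^tw_i(s,\alpha)\,g_i\big(t,s,x(s)\big)\,ds. \tag{A.1}$$
The linearization of (A.1) is an invertible Volterra equation. Hence $q\mapsto x_q^\rho$ is of class $C^k$.

We use the theorem of Stromquist & Woodall [13]: given $N$ atomless probability measures on a circle and $c\in[0,1]$, some union of at most $\max\{1,N-1\}$ arcs has measure $c$ for each of them.

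**Lemma A.1.** *Let $Z\subseteq I$ be an interval, and let $Y\subset B(I)$ be an $N$-dimensional space containing the constants. Let $c_l>0$ be at most $L+1$ numbers with sum $1$. Then $Z$ can be partitioned into sets $E_l$, each a union of at most $1+2N\lceil\log_2(L+1)\rceil$ intervals, such that*
$$\int_{E_l}y\,ds=c_l\int_Zy\,ds\qquad\text{for all }y\in Y.$$

**Proof.** The space $Y$ has a basis of positive functions. Given a finite union of intervals, join them into a circle and apply [13] to the normalized measures defined by this basis. This divides the set in any prescribed proportion, simultaneously for all $y\in Y$, with at most $2N$ new cuts.

Now bisect the list of labels repeatedly, and divide the sets in the corresponding proportions. Each $E_l$ is reached after at most $\lceil\log_2(L+1)\rceil$ divisions. ∎

A *splitting* of $\rho$ is a representation $\rho_J=\sum_lc_{J,l}\rho_{J,l}$ of each $\rho_J$ as a convex combination of at most $L+1$ smooth probability densities.

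Given a splitting, a number $h>0$ and a space $Y$ as above, divide each $J$ into $\lceil|J|/h\rceil$ equal *cells* $Z$. Partition each cell by Lemma A.1, and put $\rho'(s,\cdot)=\rho_{J,l}$ on the part with label $l$. We call $\rho'$ a *refinement* of $\rho$. By construction,
$$\int_Zy(s)\rho'(s,z)\,ds=\int_Zy(s)\rho(s,z)\,ds\qquad(y\in Y,\ z\in[0,1]). \tag{A.2}$$
In particular, $\rho'$ is again a step density. We denote its weights by $w_i'$.

### A.2 Properties of a refinement

Assume that for some $W,\lambda\ge1$ the splitting satisfies
$$\sum_lc_{J,l}\,|\rho_{J,l}^{(j)}(z)|\le W\lambda^j\qquad\text{for all }J,\ z\text{ and }0\le j\le k-1. \tag{A.3}$$
We write $[j]=\max\{j-1,0\}$. Note that $[j]+[j']\le[j+j']$.

**Lemma A.2.** *Let $|\gamma|\le k$ and $\alpha\in Q$. Then $\int_I|\partial^\gamma w_i'|\,ds\le W\lambda^{[|\gamma|]}$. If $P\in B(I)$ and $\operatorname{dist}(P,Y)\le h$, then for all $t\in I$*
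$$\Big|\int_0^tP\,(\partial^\gamma w_i'-\partial^\gamma w_i)\,ds\Big|\le2W\big(1+\|P\|_\infty\big)\,h\,\lambda^{[|\gamma|]}. \tag{A.4}$$

**Proof.** For $\gamma\ne0$, the derivative $\partial^\gamma w_i'$ is either zero or a $z$-derivative of $\rho'$ of order $|\gamma|-1$. The part of a cell $Z$ with label $l$ has measure $c_{J,l}|Z|$. Hence, by (A.3), the integrals of $|\partial^\gamma w_i'|$ and $|\partial^\gamma w_i|$ over $Z$ are at most $W\lambda^{[|\gamma|]}|Z|$. For $\gamma=0$ this holds because the weights lie in $[0,1]$.

Choose $y\in Y$ with $\|P-y\|_\infty\le h$. On the cells contained in $[0,t]$, identity (A.2) allows us to replace $P$ by $P-y$. At most one cell remains, and its length is at most $h$. ∎

Write $x=x^\rho$. Let $\mathcal P_k(\rho)$ be the set of scalar components of the functions
$$s\mapsto D_x^mg_i\big(t,s,x_q(s)\big)\big[\partial^{\beta_1}x_q(s),\dots,\partial^{\beta_m}x_q(s)\big], \tag{A.5}$$
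where $t\in I$, $q\in\Pi$, $0\le i\le d$, $m\ge0$, all $\beta_r\ne0$, and $\sum_r|\beta_r|\le k$. These functions depend continuously on $(t,q)$ in the supremum norm. Hence $\mathcal P_k(\rho)$ is compact in $B(I)$.

**Lemma A.3.** *For every $\varepsilon>0$ there is $\eta>0$, depending only on the data, $\rho$, $k$, $W$ and $\varepsilon$, with the following property. If $h\lambda^{k-1}\le\eta$ and $\operatorname{dist}(P,Y)\le h$ for all $P\in\mathcal P_k(\rho)$, then $\|x^{\rho'}-x^\rho\|_k\le\varepsilon$.*

**Proof.** Assume $h\lambda^{k-1}\le1$. Put $x'=x^{\rho'}$ and $e_j=\|x'-x\|_j$. Constants depend only on the data, $\rho$, $k$ and $W$.

Subtract the equations (A.1) and write
$$w_i'g_i(x')-w_ig_i(x)=w_i'\big(g_i(x')-g_i(x)\big)+(w_i'-w_i)g_i(x).$$
Then (A.4) and Gronwall's inequality give
$$e_0\le Ch. \tag{A.6}$$

Let $\omega$ be a common modulus of continuity in $x$ of the $D_x^kg_i$. We show by induction that
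$$e_j\le Ch\lambda^{[j]}\quad(j<k),\qquad e_k\le Ch\lambda^{k-1}+C\omega(Ch). \tag{A.7}$$
Let $|\beta|=j\ge1$. Differentiation of (A.1) gives
$$\partial^\beta x(t)=\partial^\beta\xi+\sum_i\int_0^tw_i\,D_xg_i(t,s,x)\,\partial^\beta x\,ds+\mathcal R(t).$$
Here $\mathcal R$ is a fixed finite linear combination of integrals $\int_0^t\partial^\gamma w_i\,P\,ds$. In each of them $P$ has the form (A.5), with
$$\gamma+\beta_1+\dots+\beta_m=\beta,\qquad|\beta_r|\le\min\{j-1,\ j-|\gamma|\}.$$
The same formula holds for $x'$, with corresponding functions $P'$. The difference of two corresponding integrals is
$$\int_0^t(\partial^\gamma w_i'-\partial^\gamma w_i)\,P\,ds+\int_0^t\partial^\gamma w_i'\,(P'-P)\,ds.$$

By (A.4), the first term is at most $Ch\lambda^{j-1}$ in norm. By induction, the derivatives of $x'$ of order below $j$ are bounded by $C$. If $m<k$, then $D_x^mg_i$ is Lipschitz in $x$, and so $\|P'-P\|_\infty\le Ch\lambda^{[j-|\gamma|]}$. By Lemma A.2 the second term is then at most
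$$Ch\lambda^{[|\gamma|]+[j-|\gamma|]}\le Ch\lambda^{j-1}.$$
The case $m=k$ occurs only for $j=k$ and $\gamma=0$. It adds at most $C\omega(Ch)$.

Finally, the difference of the integrands outside $\mathcal R$ is
$$w_i'D_xg_i(x')\,\partial^\beta(x'-x)+w_i'\big(D_xg_i(x')-D_xg_i(x)\big)\partial^\beta x+(w_i'-w_i)D_xg_i(x)\,\partial^\beta x.$$
The second summand is bounded by $Ch$, or by $C\omega(Ch)$ if $k=1$. The integral of the third is at most $Ch$ by (A.4). The coefficient in the first is bounded, so Gronwall's inequality proves (A.7). Since $h\le h\lambda^{k-1}\le\eta$, the lemma follows. ∎

### A.3 The passage to support families

**Lemma A.4.** *Let each $\rho^{\nu+1}$ be a refinement of $\rho^\nu$, and suppose that $V(\rho^\nu)\to0$. Then there is a measurable $\theta:I\to[0,1]$, the $L_2$-limit of the means of $\rho^\nu(s,\cdot)$, such that the sets*
$$M_i(a)=\{s\in I: z_i\le\theta(s)<z_i+a\}$$
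*form a support family, and $w_i^\nu(\cdot,\alpha)\to\chi_{M_i(\alpha_i)}$ in $L_1$ for every $\alpha\in Q$.*

**Proof.** By (A.2) with $y=1$, the means $\theta_\nu(s)=\int_0^1z\rho^\nu(s,z)\,dz$ form a bounded martingale with respect to the interval partitions. They therefore converge in $L_2$ to some $\theta$, and
$$\int_I\int_0^1\big(z-\theta(s)\big)^2\rho^\nu(s,z)\,dz\,ds=V(\rho^\nu)+\|\theta_\nu-\theta\|_{L_2}^2\to0. \tag{A.8}$$
For every continuous $f$ it follows that
$$\int_If\big(\theta(s)\big)\,ds=\lim_{\nu\to\infty}\int_I\int_0^1f(z)\rho^\nu(s,z)\,dz\,ds=\int_0^1f(z)\,dz.$$
Thus $\theta$ is uniformly distributed, and the $M_i(a)$ form a support family.

For $b\in[0,1]$ the set $\{\theta=b\}$ is null. Outside it, Chebyshev's inequality gives
$$\Big|\int_0^b\rho^\nu(s,z)\,dz-\chi_{\{\theta<b\}}(s)\Big|\le\frac1{|\theta(s)-b|^2}\int_0^1\big(z-\theta(s)\big)^2\rho^\nu(s,z)\,dz.$$
By (A.8) the left side tends to zero in measure. It is bounded by $1$, so it tends to zero in $L_1$. Take $b=z_i$ and $b=z_i+\alpha_i$. ∎
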